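\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prot}{\texttt{AuditLead}}
\newcommand{\FAIL}{\mathtt{FAIL}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\outcome}{\mathit{outcome}}
\newcommand{\codebox}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\end{minipage}}\par\medskip}

\title{Exactly Resilient Fair Leader Election in Asynchronous Rings\\ against Coalitions of Fewer than $n/3$ Rational Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fair leader election on a unidirectional asynchronous ring of $n$ processors whose set of ids is known. A coalition of computationally unbounded processors, which communicate only over the links of the ring, may deviate from the protocol. No processor prefers a failure to the election of a leader.

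Yifrach and Mansour gave a non-constructive protocol in which a coalition of size $\sqrt n/10$ raises the probability of any leader by at most $n^{-\sqrt n}$. We give an explicit protocol in which a coalition of fewer than $n/3$ processors cannot raise it at all. The protocol is therefore an exact equilibrium against these coalitions, wherever they are located. Its communication and computation are polynomial. By a known impossibility result for coalitions of size $\lceil n/2\rceil$, linear resilience is optimal up to a constant factor among protocols with a bounded number of messages.
\end{abstract}

\section{Introduction}

A distributed protocol is often run by processors that have a stake in its result. Such \emph{rational agents} want the protocol to succeed, but they cheat, alone or together, if cheating improves their expected utility. A protocol is \emph{$k$-resilient} if no coalition of $k$ agents can profit in this way. It is \emph{$\epsilon$-$k$-resilient} if they cannot profit by more than $\epsilon$.

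In fair leader election, each of $n$ processors should win with probability $1/n$. The natural solution is to add up random values modulo $n$. It fails in an asynchronous network, since whoever announces a value last decides the sum. On a unidirectional ring the difficulty is greater: there are no private channels, and two cheaters control all communication between the two arcs that they separate.

Abraham, Dolev and Halpern~\cite{ADH} gave a ring protocol that resists a single cheater, and also fewer than $n/2$ cheaters in consecutive locations. Yifrach and Mansour~\cite{YM} showed that $2\sqrt[3]{n}$ well placed processors control its outcome. They asked for the largest $k$ for which the ring has a $k$-resilient fair leader election protocol. Their main result~\cite[Theorem 6.1]{YM} concerns the protocol \texttt{PhaseAsyncLead}, which is built from a random function. With high probability over that function, $\sqrt n/10$ cheaters cannot elect any given leader with probability above $1/n+n^{-\sqrt n}$. In the other direction, no protocol with a bounded number of messages is $\lceil n/2\rceil$-resilient (see~\cite{ADH} and~\cite[Section 7]{YM}).

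These results leave two gaps. The first is between $\sqrt n$ and $n/2$. The second is between a small $\epsilon$ and $\epsilon=0$, and longer random checks do not close it. A coalition that learns that it has lost risks nothing by trying to forge another outcome, so any positive chance of success breaks the equilibrium.

\bigskip\noindent{\bf Our Contributions:}
We present \Prot, a protocol in the model of~\cite{YM}, and prove the following (Theorem~\ref{thm:main}).
\begin{itemize}
\item It tolerates every coalition of size $k<n/3$, in any locations. The previous bound was $\sqrt n/10$.
\item Its bias is zero: under every such deviation, each leader is elected with probability at most $1/n$. So for protocols with a bounded number of messages, the answer to the question of~\cite{YM} is $\Theta(n)$.
\item It is explicit, has polynomial cost, and is exactly fair when nobody deviates. \texttt{PhaseAsyncLead} has a description of exponential size and is only approximately fair, although it communicates less than our protocol.
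\end{itemize}

\noindent{\bf Our Techniques:}
The protocol consists of an election followed by an audit. The audit checks that the views of all honest processors fit one run of the election. Since adversaries can rewrite any message, it compares strings using \emph{bandwidth}. A processor that holds a $1$ sends a long random string around the ring and expects it back. A processor that holds a $0$ forwards only short messages.

The audit errs with a tiny positive probability, and the election is designed so that this error is useless to the coalition. A deviation that gives up even one winning input loses more than the error can return. It remains to handle adversaries that already know they have lost, and we prevent them from alerting the others in time. While the random values are revealed, the processors keep pace using a \emph{clock}, which is a running sum of random pads fixed in advance. No adversary can predict the clock. Hence no adversary can safely run ahead, and none can recognize an altered clock as a signal.

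\subsection{Related Work}

The problem was introduced in~\cite{ADH}, and its protocols were organized into building blocks by Afek et al.~\cite{AGLS}. To our knowledge, the bound of~\cite{YM} is the best published one for arbitrarily located, computationally unbounded coalitions on the asynchronous ring. The protocols of~\cite{ADH} for larger general coalitions assume synchrony, a complete network, or cryptography. Recent work on leader election with broadcast, such as~\cite{CGRS,KKZ}, concerns different models.

We use several earlier ideas. Committing to a value by handing it to the next processors comes from~\cite{ADH}. Keeping pace with random values that must return to their sender is the phase validation mechanism of~\cite{YM}. Deterring a cheater by the risk of losing a good outcome is standard in rational secret sharing~\cite{HT,KN}. Closing covert channels by first fixing all randomness and then acting deterministically is the approach of the collusion-free protocols of Lepinski, Micali and shelat~\cite{LMS}, which rely on cryptographic and physical assumptions.

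\section{Model}

We follow~\cite{YM}. There are $n$ processors on a directed cycle of reliable FIFO links with arbitrary finite delays. The set of ids is $[n]$ and is known, but their order on the ring is arbitrary and unknown. A processor acts when it is initialized, which precedes its first receipt, and whenever it receives a message. Each time it may send finitely many messages. Processors have private randomness and unlimited computational power. The links are the only means of communication, also for cheaters.

The $\outcome$ of an execution is $j\in[n]$ if all processors terminate with output $j$. Otherwise it is $\FAIL$. In particular, any processor can cause $\FAIL$ by \emph{aborting}. A \textbf{fair leader election} (FLE) protocol gives all processors the same strategy, which may use the id, and yields each $j\in[n]$ with probability exactly $1/n$.

In a \emph{deviation}, the members of a coalition, called \emph{adversaries}, run arbitrary strategies. The other processors are \emph{honest} and follow the protocol. A \emph{rational utility} is a function $U:[n]\cup\{\FAIL\}\to[0,1]$ with $U(\FAIL)=0$.

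\begin{definition}
An FLE protocol is \textbf{$k$-unbiased} if $\Pr(\outcome=j)\le 1/n$ for every $j\in[n]$ and every deviation of at most $k$ processors. It is \textbf{$k$-resilient} if, for all rational utilities, no such deviation increases the expected utility of all the members of the coalition.
\end{definition}

These are the notions of~\cite{YM} with $\epsilon=0$. A $k$-unbiased protocol is $k$-resilient, and in fact no member of the coalition gains, because $\sum_j\Pr(\outcome=j)U(j)\le\frac1n\sum_jU(j)$.

We make two standard simplifications. First, we fix the random strings of the adversaries, so deviations are deterministic. Second, every processor has a single incoming FIFO link. Once all random strings are fixed, the sequence of messages on each link therefore does not depend on the order of deliveries, and we may choose that order in the analysis.

\section{\Prot{} -- A Fair Leader Election Protocol that is $k$-resilient for $k<n/3$}

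Let $n\ge4$, and set
\[
k=\lfloor (n-1)/3\rfloor,\qquad R=2k+1,\qquad T=2R+2,\qquad M=2n^2T .
\]
The processor with id $1$ is the \emph{origin}. It sends the first message. From then on, each processor answers each incoming message with one outgoing message, so a single token circles the ring. A \emph{round} is one circuit, starting at the origin. The action of a processor in a round is a \emph{step}, and the message that it answers is the \emph{trigger} of the step. Thus the origin's trigger in round $t+1$ is the last message of round $t$. A processor aborts if a trigger does not have the prescribed format.

\paragraph{The election.}
The election occupies rounds $0,\dots,T$. In round $0$ each processor appends a random \emph{tag} to a list. The resulting length, which must lie in $[n]$, is its \emph{position}; only the origin may take position $1$. We write $a_p\in\mathbb Z_M$ for the tag of position $p$.

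Positions $1,\dots,R$ are \emph{dealers}. Dealer $i$ deals in round $t_i=R+1-i$, so the dealers take turns \emph{against} the direction of the ring. In each round $t=1,\dots,t_i$, dealer $i$ draws a \emph{validation value} $r_{i,t}\in\mathbb Z_M$, which travels once around the ring. In round $t_i$ it also draws a \emph{packet}
\[
x_i=\bigl(d_i,\ (b_{i,t})_{t_i<t\le T}\bigr),
\]
which consists of a \emph{data value} $d_i\in\mathbb Z_n$ and \emph{pads} $b_{i,t}\in\mathbb Z_M$. All draws are uniform and independent. The packet travels to position $i+k$, which stores it. After $R$ more rounds, that position releases $d_i$, without the pads. The released value travels through the origin to position $k+1$.

\codebox{\textbf{Election.} The message of position $p$ in round $t$ has exactly these fields.
\begin{enumerate}
\item The tags $a_1,\dots,a_p$ if $t=0$, and $a_1,\dots,a_n$ if $t=1$.
\item The values $r_{i,t}$ for $i\le p$ and $r_{i,t-1}$ for $i>p$, whenever they are defined.
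\item The packet $x_i$, if $t=t_i$ and $i\le p<i+k$.
\item The value $d_i$, if $t=R+t_i$ and $p\ge i+k$, or if $t=R+t_i+1$ and $p\le k$.
\item If $t\ge1$, the \emph{clock}. This is the clock in the trigger, plus $b_{p,t}$ if that pad is defined, modulo $M$. The origin starts the clock at $0$ in round $1$.
\end{enumerate}
Fields 1--4 are copied from the trigger, except for values that $p$ draws in this step and the stored value that $p$ releases. Only formats are checked.}

A \emph{record} $z$ is an assignment of all tags, validation values and packets. We encode records by strings of a fixed length $N=O(n^2\log n)$. Let $\Run(z)$ be the run of the election in which all positions follow the protocol with the choices in $z$, and let
\[
\val(z)=1+\Bigl(\sum_{i=1}^R d_i \bmod n\Bigr).
\]
The \emph{view} of a processor consists of its own draws and its triggers in rounds $0,\dots,T$. A record $z$ \emph{explains} a view if it is the view of the same position in $\Run(z)$.

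\paragraph{The audit.}
Set $S=4N+1$, $\delta=2^{-N-1}$ and $\lambda=\lceil\log_2(n^2S/\delta)\rceil$. A string is \emph{short} if it has $\lambda$ bits, and \emph{long} if it has $(n+2)\lambda$ bits.

\codebox{\textbf{Audit.} In round $T+1$, append your draws to a list. In round $T+2$, pass on the complete list $z$. Abort unless $z$ is a record that explains your view. Let $y\in\{0,1\}^{2N}$ be $z$ followed by its bitwise complement.

\smallskip
Then perform \emph{comparison rounds} $s=1,\dots,S$. The token is now a table with one short or long entry for each id. The origin initializes all entries to $0^\lambda$. In comparison round $s$:
\begin{enumerate}
\item If $s>1$, abort unless your entry is the string that you last wrote.
\item Overwrite your entry with a fresh uniform string. It is long if $s=2i$ and $y_i=1$, and short otherwise.
\item If $s=2i$, $y_i=0$ and the table has a long entry, abort. Otherwise send the table.
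\end{enumerate}
Finally, terminate with output $\val(z)$.}

\begin{theorem}\label{thm:main}
For every $n\ge4$, \Prot{} is an FLE protocol for the asynchronous unidirectional ring of Section 2. It is $k$-unbiased, and hence $k$-resilient, for $k=\lfloor(n-1)/3\rfloor$. It sends $O(n^3\log n)$ messages of $O(n^4\log n)$ bits each, and its local computation is polynomial.
\end{theorem}

\subsection{Proof outline}

Call an execution \emph{consistent} if all honest processors finish the election and a single record explains all their views. Appendix~\ref{app:audit} shows that the probability that an execution is inconsistent and has a valid outcome is at most $\delta$.

In Appendix~\ref{app:res} we compare the execution with an \emph{ideal run}. In that run the adversaries select their random values as they wish, and otherwise follow the protocol. Its result is uniform. We call a departure from it an \emph{incident}, and show that incidents rarely lead to consistent executions.

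Now fix a leader $j$. If some ideal run with result $j$ has an incident, the coalition loses at least $\delta$, which cancels the error of the audit (Lemma~\ref{lem:loss}). Otherwise, every adversary follows the protocol as long as its own history could belong to an ideal run with result $j$. In that case one honest processor always receives the true data values, whatever happens in the audit (Lemma~\ref{lem:noloss}).

\appendix
\section*{Appendix}

\section{The Audit is Sound}\label{app:audit}

\begin{lemma}\label{lem:audit}
Fix a deviation, and condition on any partial execution in which no honest processor has started the audit. The probability that all honest processors complete the audit and two of them hold different records is at most $\delta$.
\end{lemma}

\begin{proof}
Fix a fair rule for choosing the next delivery. Let $p\ne q$ be honest and let $1\le s<S$. Let $\tau$ be the sequence of messages that $q$ sends between the comparison steps $s$ and $s+1$ of $p$. Call $(p,q,s)$ \emph{lucky} if $p$ passes the first check of step $s+1$ and one of the following holds:
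\begin{itemize}
\item $\tau$ is empty;
\item $p$ wrote a long string in step $s$, and $\tau$ is a single table of short entries.
\end{itemize}

Fix all randomness except the string that $p$ writes in step $s$. This fixes the execution before that step, including the length of the string and the messages that $q$ has already sent. The processors strictly between $q$ and $p$ are now deterministic, and their only input comes from $q$. Hence the trigger of step $s+1$ of $p$ is a fixed function of $\tau$. So at most one short string, or at most $1+2^{n\lambda}$ long strings, make the triple lucky. In both cases the probability is at most $2^{-\lambda}$. Some triple is lucky with probability at most $n^2S2^{-\lambda}\le\delta$.

Suppose that no triple is lucky and that honest $p$ and $q$ complete the audit. Denote their comparison steps by $p_s$ and $q_s$, and assume that $p_1$ precedes $q_1$. Each of the $S-1$ intervals between consecutive comparison steps of $q$ contains a step of $p$, and $p$ has only $S-1$ steps after $p_1$. The order is therefore $p_1,q_1,p_2,q_2,\dots,p_S,q_S$.

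In particular, the only message of $q$ between $p_{2i}$ and $p_{2i+1}$ is sent in $q_{2i}$. If $p$ had $y_i=1$ and $q$ had $y_i=0$, then $(p,q,2i)$ would be lucky. So the string $y$ of $p$ is coordinatewise at most that of $q$. Each of them is a record followed by its complement, so the records are equal.
\end{proof}

Let $\mathit{Cons}_j$ be the event that the execution is consistent by a record $z$ with $\val(z)=j$. A processor accepts only a record that explains its view. So, under any conditioning allowed by Lemma~\ref{lem:audit},
\begin{equation}\label{eq:audit}
\Pr(\outcome=j)\le\Pr(\mathit{Cons}_j)+\delta .
\end{equation}

\section{\Prot{} is $k$-resilient for $k<n/3$}\label{app:res}

Fix a deterministic deviation of at most $k$ processors and a leader $j$. Recall that $n\ge3k+1$.

\subsection{Preliminaries and notation}

We schedule the execution as follows. Initially, and after every honest step, the adversaries handle all their pending events. This takes finitely many actions, because every path of adversaries ends at an honest processor.

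\paragraph{Round 0.}
An honest processor is \emph{numbered} once it has taken its step in round $0$. It is \emph{ready} if it is not numbered, and it is the origin or has a waiting message. That message determines its position, unless it is malformed. While exactly one honest processor is ready, and its position is defined and exceeds those of all numbered processors, we let it take its step. We call the resulting partial execution the \emph{start}.

Suppose that the start numbers all honest processors. After an honest step, only the next honest processor on the ring can become ready. So the positions increase along the ring, beginning at the first processor that moved. We then name honest processors by their positions. Let $h$ be the smallest honest position and $g$ the largest. At most $k$ positions are not honest, so
\[
h\le k+1,\qquad g\ge n-k\ge R .
\]
For honest $v$, let $v^+$ be the next honest position, where $g^+=h$. The \emph{gap} after $v$ is the possibly empty set of positions cyclically between $v$ and $v^+$.

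A \emph{history} of $v$ through round $t$ is a sequence $\pi$ of well-formed messages of $v$ for rounds $0,\dots,t$. The \emph{response} $\Phi_v(\pi)$ is the entire sequence of messages that reaches $v^+$ if $v$ sends exactly $\pi$. The map $\Phi_v$ is determined by the deviation, and extending $\pi$ extends $\Phi_v(\pi)$. We use nothing else about the adversaries. In particular, their number between $v$ and $v^+$ need not equal the size of the gap.

\begin{definition}
Let $\pi$ be a history through round $t\le T-2$. The response $\Phi_v(\pi)$ is \textbf{legal} if processors that follow the protocol in the positions of the gap would produce exactly this sequence, for some choice of their random values. The start is \textbf{proper} if it numbers all honest processors and the responses to all their messages of round $0$ are legal.
\end{definition}

All legal responses to a given history have the same length, which grows by one in each round.

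\begin{lemma}\label{lem:start}
Conditioned on any start that is not proper, the execution is consistent with probability at most $n/M$.
\end{lemma}

\begin{proof}
We may assume that no ready processor has a malformed trigger. Suppose first that some honest processor is not numbered.

If some processor is ready, then by the stopping rule there is a ready processor $p$ whose position is at most that of another honest processor $q$, ready or numbered. Consistency requires the undrawn tag of $p$ to equal a particular entry of the list of $q$. That entry is already fixed or is drawn independently by $q$. So the probability is at most $1/M$.

If no processor is ready, then either the execution is deadlocked or a numbered processor has a waiting trigger for round $1$. That trigger must list all $n$ tags, including an honest tag that is still undrawn. This has probability at most $n/M$.

Now suppose that all honest processors are numbered. If some response is too long, its first extra message must contain the undrawn value $r_{h,1}$. This has probability at most $1/M$. Otherwise no response is too long. Only the response after $g$ can be too short, and then the execution is deadlocked. An illegal response of the right length contradicts consistency.
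\end{proof}

From now until the proof of the theorem, we condition on a proper start. An \emph{input} $\omega$ consists of the validation values and packets of the honest dealers. It is uniform on a product space $\Omega$ with $|\Omega|\le2^N$.

\paragraph{The ideal run.}
Write $(t,v)$ for the step of honest $v$ in round $t$, and order the steps lexicographically. As long as all responses are legal, exactly one honest processor has a waiting message, and the steps occur in this order.

We \emph{repair} each map $\Phi_v$. The repaired gap responds like $\Phi_v$ until the first prefix of its history that gets an illegal response. From that prefix on it follows the protocol instead, with the lexicographically first random values that produce its earlier responses. Thus a repaired response is always legal, and it depends only on the history of $v$.

When a legal gap chooses a validation value or a packet, the choice appears in its response at once. For packets this holds because $[i,i+k]$ contains an honest position. The last choices of the gaps are made before step $(R,h)$. So running the repaired gaps on an input $\omega$ defines a record $z(\omega)$. We call $\Run(z(\omega))$ the \emph{ideal run} of $\omega$.

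For honest $v$ and $1\le t\le T-2$, let $I_{t,v}\subseteq\Omega$ be the set of inputs for which $\Phi_v$ responds illegally to the ideal history of $v$ through round $t$. Such an input has an \emph{incident} at $(t,v)$. The real execution agrees with the ideal run up to the response at the first incident, and through round $T-2$ if there is no incident. Define
\[
J=\{\omega:\val(z(\omega))=j\},\qquad \beta=\max_{t,v}\Pr(I_{t,v}\cap J).
\]

\subsection{Full resilience proof for \Prot}

\begin{definition}
A dealer $e$ is \textbf{safe} if it is honest and $e+k\le g$. It is \textbf{hidden} at $v$ if $v$ does not send the packet $x_e$, that is, if $v\notin[e,e+k-1]$.
\end{definition}

\begin{lemma}\label{lem:safe}
For every honest $v$, some safe dealer is hidden at $v$. Every honest position in $[1,k+1]$ is a safe dealer.
\end{lemma}

\begin{proof}
Since $R+k\le n$, at most $n-g$ dealers $i$ satisfy $i+k>g$. The $n-g$ positions above $g$ are neither honest nor dealers, so at most $k-(n-g)$ dealers are not honest. Hence at least $R-k=k+1$ dealers are safe, while $v$ sends at most $k$ packets. The second claim follows from $g\ge2k+1$.
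\end{proof}

The next lemma is the reason for dealing against the direction of the ring.

\begin{lemma}\label{lem:hints}
Let $e$ be safe, and let $\omega,\omega'$ differ only in $x_e$. Suppose that they agree on the pads that $e$ adds to the clock up to and including step $(t,v)$. Then the repaired gaps make the same choices before that step on both inputs. If $t\ge R$, then $z(\omega)$ and $z(\omega')$ differ only in $x_e$.
\end{lemma}

\begin{proof}
We use induction on the responses in order of time. Consider a response in which a gap chooses a value for dealer $i$ and round $s$. Then $s\le t_i\le R$. The history being answered is of one of two kinds.
\begin{itemize}
\item It is the history of an honest $p<i$ through round $s$. It contains no packet, because the dealers at positions up to $p$ deal after round $t_i$.
\item It is the history of $g$ through round $s-1$. It does not contain $x_e$, because $g\ge e+k$.
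\end{itemize}
Neither history contains a released data value. So it is determined by earlier choices of the gaps, honest choices other than $x_e$, and pads already added to the clock. These agree on $\omega$ and $\omega'$, and so does the response. The last claim holds because the gaps make all their choices before $(R,h)$.
\end{proof}

\begin{lemma}\label{lem:indep}
$\Pr(J)=1/n$. For $t\le R$ and honest $v$, we have $\Pr(I_{t,v}\cap J)=\Pr(I_{t,v})/n$.
\end{lemma}

\begin{proof}
Let $e$ be safe and hidden at $v$, and vary $d_e$ alone. By Lemma~\ref{lem:hints}, no other entry of the record changes. So exactly one of the $n$ values of $d_e$ gives an input in $J$, while the ideal history of $v$ through round $R$ stays the same.
\end{proof}

Let $F_{t,v}\subseteq I_{t,v}$ be the set of inputs whose first incident is at $(t,v)$.

\begin{lemma}\label{lem:incident}
For every honest $v$ and $1\le t\le T-2$, we have $\Pr(F_{t,v}\cap\mathit{Cons}_j)\le n\beta/M$.
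\end{lemma}

\begin{proof}
We first select a coordinate $\xi\in\mathbb Z_M$ of the input. If $t<t_h$, let $\xi=r_{h,t+1}$. If $t\ge t_h$, take a safe dealer $e$ hidden at $v$, and let $\xi$ be the pad that $e$ adds in its first step after $(t,v)$. This is $b_{e,t+1}$ if $e<v$ and $b_{e,t}$ if $e>v$. The pad is defined, since $t_e\le t_h\le t$, and $t_e<t_h$ when $e>v$.

Partition $\Omega$ into \emph{lines}, which are sets of $M$ inputs that differ only in $\xi$. The ideal history of $v$ through round $t$ is constant on each line. In the first case this is because $\xi$ has not been drawn. In the second it follows from Lemma~\ref{lem:hints}, as $e$ is hidden at $v$. So the response of $\Phi_v$ is constant on each line, and $I_{t,v}$ is a union of lines. If $t\ge R$, then $J$ is also a union of lines, by the same lemma.

We claim that each line has at most one input in $F_{t,v}$ whose execution can be consistent. Consider such an input $\omega$, and a record $z$ that explains the honest views. If the illegal response were too short, no message would be waiting anywhere, and the execution would be deadlocked. If it had the right length, it would be the response in $\Run(z)$, which is legal. So it is too long. Let $\mu$ be its first extra message, which is constant on the line. By consistency, $\mu$ is the trigger of $v^+$ in $\Run(z)$ for round $t+1$ if $v\ne g$, and for round $t+2$ if $v=g$. These rounds are at most $T$.

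If $t<t_h$, that trigger contains $r_{h,t+1}=\xi$, and the claim follows.

If $t\ge t_h$, consider the clock in $\mu$. It is a sum of pads of $z$, in which $\xi$ occurs once. The pads in this sum come from packets of two kinds.
\begin{itemize}
\item Packets dealt in rounds up to $t$. Each was drawn or received by an honest processor by step $(t,v)$. For the packet of round $t$, if there is one, this holds because its dealer is at most $h$. So these packets are the same in $z$ and $z(\omega)$. By Lemma~\ref{lem:hints} they are constant on the line, apart from $\xi$ itself.
\item If $v=g$, possibly the packet dealt in round $t+1$. Its dealer is smaller than $h$, so it appears in the trigger of $h$ for round $t+1$. That trigger is part of the response, which is constant on the line.
\end{itemize}
Thus the clock in $\mu$ determines $\xi$, and the claim follows in this case too.

If $t<R$, the claim and Lemma~\ref{lem:indep} give
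\[
\Pr(F_{t,v}\cap\mathit{Cons}_j)\le\Pr(I_{t,v})/M=n\Pr(I_{t,v}\cap J)/M\le n\beta/M .
\]
If $t\ge R$, every packet of $z(\omega)$ enters an honest view before the illegal response. So $F_{t,v}\cap\mathit{Cons}_j$ implies $J$, and the claim gives the bound $\Pr(I_{t,v}\cap J)/M\le\beta/M$.
\end{proof}

\begin{lemma}\label{lem:loss}
If $\beta>0$, then $\Pr(\outcome=j)\le1/n$.
\end{lemma}

\begin{proof}
On an input without incidents, $\mathit{Cons}_j$ implies $J$, again because every packet enters an honest view. The inputs of $J$ without incidents have probability at most $1/n-\beta$. Summing Lemma~\ref{lem:incident} over at most $nT$ steps, we get
\[
\Pr(\mathit{Cons}_j)\le\frac1n-\beta+\frac{n^2T\beta}{M}=\frac1n-\frac\beta2 .
\]
Now $\beta$ is the probability of a nonempty subset of $\Omega$, so $\beta/2\ge2^{-N-1}=\delta$. The lemma follows from~\eqref{eq:audit}.
\end{proof}

In the remaining case we cannot afford the error $\delta$, and we do not use Lemma~\ref{lem:audit}.

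\begin{lemma}\label{lem:noloss}
If $\beta=0$, then on every input $\omega$ the outcome is $\val(z(\omega))$ or $\FAIL$. In particular, $\Pr(\outcome=j)\le1/n$.
\end{lemma}

\begin{proof}
No input in $J$ has an incident. By Lemma~\ref{lem:indep}, no input at all has an incident in rounds up to $R$. Fix an input $\omega$ and an execution on it with a valid outcome. All honest processors finish the election, and their views through round $R$ are ideal.

Let $u$ be the largest honest position in $[1,k+1]$. We show that the view of $u$ contains every data value of $z(\omega)$. For $i\le u$ it drew or received $x_i$ by round $R$, since $u\le i+k$. The values $d_i$ with $i>u$ are released in rounds up to
\[
t^*=R+t_u-1,
\]
and are due at $u$ in its triggers for rounds up to $t^*+1\le T-2$.

There are $k-(u-h)$ positions in $[1,k+1]\setminus[h,u]$, and none of them is honest. The interval $[h+k+1,u+k+1]\subseteq[k+2,n]$ has $u-h+1$ further positions. So it contains an honest position $w$. We follow the ring from $w$ through the origin to $u$. For honest $v\ge w$ put $\theta(v)=t^*$, and for honest $v\le u$ put $\theta(v)=t^*+1$. Call $v$ \emph{faithful} if its real history through round $\theta(v)$ equals its ideal history, except possibly for the clock in rounds after $R$.

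The processor $w$ is faithful. Indeed, its messages after round $R$ contain only the clock and released data values. Through round $t^*$, it sends $d_i$ only if $i>u$ and $i+k\le w$. This forces $w=i+k$, so the value comes from its own stored packet.

Suppose that $v$ is faithful, where $v\ge w$ or $v<u$. Let $e=h$ if $v\ge w$, and $e=u$ if $v<u$. Then $e$ is safe by Lemma~\ref{lem:safe}, and it is hidden at $v$. Moreover, $v$ does not send $d_e$ through round $\theta(v)$. If $v\ge w$, it sends $d_h$ only in round $R+t_h>t^*$. If $v<u$, it sends $d_u$ only in round $t^*+2$.

We change $x_e$ to obtain an input $\omega'$. Select $d_e$ so that the sum of the data values elects $j$. Then, for $t=R+1,\dots,\theta(v)$ in turn, select the pad that $e$ adds between steps $(t-1,v)$ and $(t,v)$ so that the ideal clock of $v$ in round $t$ equals its real one. These pads are defined, as in the proof of Lemma~\ref{lem:incident}, and they are all added after step $(R,v)$. By Lemma~\ref{lem:hints}, $z(\omega')$ differs from $z(\omega)$ only in $x_e$. Hence $\omega'\in J$, and the real history of $v$ through round $\theta(v)$ is exactly its ideal history on $\omega'$.

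Since $\omega'$ has no incident, the response to this history is the one in the ideal run of $\omega'$. It supplies the triggers of $v^+$ through round $\theta(v^+)$. Apart from the clock, its fields are taken from the history of $v$ or chosen in the gap, so none of them is part of $x_e$. They are therefore the same as in the ideal run of $\omega$. The honest processor $v^+$ copies these fields, or releases a value that it stored by round $R$. So $v^+$ is faithful.

By induction along the ring, the triggers of $u$ through round $t^*+1$ contain the data values $d_i$ of $z(\omega)$ for all $i>u$. Every record that explains the view of $u$ thus has the value $\val(z(\omega))$, and this is the output of $u$. The last claim follows from $\Pr(J)=1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that nobody deviates. Then all processors receive the true record, and every entry of the table returns to its owner. In a comparison round $2i$ with $y_i=0$, all entries were written in round $2i-1$ or $2i$, so they are short. Hence nobody aborts, and the common output is uniform. There are $T+3+S=O(n^2\log n)$ rounds, and each message has $O(n^2\lambda)=O(n^4\log n)$ bits. The local work consists of copying, comparing, and simulating one run of the election.

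Now consider a deviation of at most $k$ processors, and condition on the start. If it is not proper, then Lemma~\ref{lem:start} and~\eqref{eq:audit} give $\Pr(\outcome=j)\le n/M+\delta\le1/n$. If it is proper, then Lemma~\ref{lem:loss} or Lemma~\ref{lem:noloss} gives the same bound. Averaging over the start completes the proof.
\end{proof}

\noindent\textbf{Remark:} We do not determine the exact threshold. Whether zero bias is achievable throughout the range $n/3\le k<n/2$ remains open. Our proof uses $n\ge3k+1$ in Lemma~\ref{lem:safe}, where it leaves $k+1$ safe packets, more than any single link carries.

\begin{thebibliography}{9}

\bibitem{ADH} I.~Abraham, D.~Dolev and J.~Y.~Halpern. Distributed protocols for leader election: a game-theoretic perspective. In \emph{DISC}, 2013. Journal version in \emph{ACM Transactions on Economics and Computation} 7(1), 2019.

\bibitem{AGLS} Y.~Afek, Y.~Ginzberg, S.~Landau Feibish and M.~Sulamy. Distributed computing building blocks for rational agents. In \emph{PODC}, 2014.

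\bibitem{CGRS} E.~Chattopadhyay, M.~Gurumukhani, N.~Ringach and R.~A.~Servedio. Improved bounds for coin flipping, leader election, and random selection. arXiv:2504.01856, 2025.

\bibitem{HT} J.~Y.~Halpern and V.~Teague. Rational secret sharing and multiparty computation. In \emph{STOC}, 2004.

\bibitem{KKZ} O.~Klein, I.~Komargodski and C.~Zhu. On the (im)possibility of game-theoretically fair leader election protocols. Cryptology ePrint Archive, 2024/1961.

\bibitem{KN} G.~Kol and M.~Naor. Games for exchanging information. In \emph{STOC}, 2008.

\bibitem{LMS} M.~Lepinski, S.~Micali and a.~shelat. Collusion-free protocols. In \emph{STOC}, 2005.

\bibitem{YM} A.~Yifrach and Y.~Mansour. Fair leader election for rational agents in asynchronous rings and networks. In \emph{PODC}, pages 217--226, 2018. Full version: arXiv:1805.04778.

\end{thebibliography}

\end{document}
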